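\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sec}{\mathrm{Sec}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\Msim}{M^{\circ}}
\newcommand{\Rsim}{R^{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{REHEARSE}}

\title{How Much Robustness Survives Transfer\\ from an Abstract Simulator?}
\author{Claude}
\date{Autonomous unpublished manuscript}

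\begin{document}
\maketitle

\begin{abstract}
Liu, Misra, Dud\'ik and Schapire showed that an agent holding a deterministic model of the latent dynamics can learn to act from rich observations when its actions are perturbed with probability at most $\eta<1/2$. Their algorithm imitates a robust policy, but its guarantee covers only the environment in which it was trained. We ask what a learned policy can guarantee if the perturbation changes after training. The answer is given by a new dynamic program, whose solution we call the \emph{rehearsable value}. For the least favorable training noise of level $\eta_0\le\eta$, its Bellman backup puts weight $1-\eta-\eta_0$ on the best action, $\eta$ on the worst, and $\eta_0$ on the \emph{second worst}. Thus the full robust value can be learned when there are two actions, whereas with three actions the two noise levels can add. We give an algorithm that secures the rehearsable value against all perturbations at once, using polynomially many episodes and no coverage assumption. We prove a matching converse for long repetitions of any simulator with any training noise, and determine the exact exponential cost of every higher value. Finally, the number of episodes must grow almost linearly with the number of states.
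\end{abstract}

\section{Introduction}

Consider a robot that has a map of a building but cannot yet interpret its camera. Its wheels occasionally slip, so it plans a route that remains good under any small amount of slipping, and it practices until it can follow that route by sight. Then the floor is resurfaced, and the wheels begin to slip in a different direction. The route was chosen with exactly this in mind. Will the robot still do well?

Liu, Misra, Dud\'ik and Schapire~\cite{liu22} modeled the first half of this story. The map is a deterministic \emph{abstract simulator}, and the world replaces each action by another with probability at most $\eta<1/2$. A \emph{robust policy} maximizes the worst-case value over these perturbations, assuming that it sees the latent state. Their algorithm \texttt{TASID} learns to match this policy from observations, with a number of episodes independent of the number of states. The match is guaranteed only under the perturbation present in training. A different perturbation may carry the robot to places that it never learned to recognize.

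We ask how much value a learned policy can guarantee under \emph{all} perturbations simultaneously. One might expect the full robust value. The learner controls most of its actions, so it can stage any single slip on purpose. But it cannot switch off the slips of the training environment. Suppose that moving forward pays $1$, that moving left or right pays nothing, and that the latent state counts the left moves. In training, a tenth of all moves are forced left. After deployment, a tenth are forced right. A robot that always tries to go forward earns $0.9$ per step, and arrives at a state with no left moves, which is exponentially hard to reach in training. To stay among familiar states it must also make the left moves itself, and then it earns $0.8$.

This example suggests that a behavior can be relied on when the training environment can reproduce it. In Section~\ref{sec:algorithm} we turn this idea into a dynamic program and call its solution the rehearsable value. In the worst case over training noise of level $\eta_0\le\eta$, the backup is
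\[
(1-\eta-\eta_0)\cdot\text{best}\;+\;\eta\cdot\text{worst}\;+\;\eta_0\cdot\text{second worst}.
\]
With two actions the second worst is the best, and nothing is lost. We then give an algorithm, \alg, that secures the rehearsable value of the actual training environment without knowing its noise. It uses the same function class and the same likelihood oracle as \texttt{TASID}.

In Section~\ref{sec:lower} we show that this benchmark is exact, in the manner of a coding theorem. Take any simulator and any training noise, repeat them $n$ times with a small memory, and append one decision that requires perception. We compute the limiting value that can be secured with $e^{\tau n}$ episodes, for every $\tau>0$. As $\tau\downarrow0$ it tends to the rehearsable value. We also show that independence of the number of states is lost, even with noiseless training.

\section{Related Work}

\textbf{Side information about latent dynamics.} The simulator, the perturbation class, the realizability assumption and the method of tracking states by inverse dynamics all come from~\cite{liu22}, which builds on block MDPs~\cite{du19}. Amortila et al.~\cite{amortila24} study which latent dynamics remain tractable under rich observations. These works evaluate a policy where it was trained.

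\textbf{Robust RL from interaction.} Lu et al.~\cite{lu24} showed that an optimal robust policy cannot in general be learned by interacting with the nominal environment, because deployment may favor states that training does not reach. Our lower bounds rest on the same obstruction. Their positive results assume a vanishing minimal value. He et al.~\cite{he25} prove upper and lower bounds in terms of the ratio between worst-case and nominal visitation probabilities, and recent work with function approximation uses a related coverage coefficient~\cite{ghosh26}. These papers use divergence balls around the training dynamics and give conditions under which the full robust value is attainable. For action perturbations, we determine the value that is attainable with no such condition. The visitation ratio can be infinite in our setting, even with two actions.

\textbf{Action-robust RL.} Planning against action perturbations is a case of robust dynamic programming~\cite{iyengar05} and was studied by Tessler et al.~\cite{tessler19}. G.~Liu et al.~\cite{gliu23} learn action-robust policies in unknown tabular MDPs by interacting with the unperturbed dynamics. That corresponds to $\eta_0=0$, where the loss we study vanishes.

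\textbf{Techniques.} We use bonuses of order $1/N$ for exploration as in~\cite{menard21}, pessimistic robust planning as in~\cite{blanchet23}, and the usual Hellinger analysis of maximum likelihood~\cite{agarwal20}. The truncated change of measure is standard in importance sampling~\cite{chatterjee18}. The test statistic in our converse follows adversarial hypothesis testing~\cite{brandao20}. Penalizing trajectories that distinguish two domains was proposed by Eysenbach et al.~\cite{eysenbach21}.

\section{Problem Setting}

We write $\Delta(\cA)$ for the distributions on $\cA$ and $\ip{p}{v}=\sum_a p_av_a$. The smallest and second smallest entries of a vector $v$, counted with multiplicity, are $v_{(1)}$ and $v_{(2)}$.

\subsection{Abstract simulator}

The simulator $\Msim$ is a deterministic MDP with horizon $H$, an action set $\cA$ of size $A\ge2$, initial state $\sinit$ and rewards $\Rsim(s,a)\in[0,1]$. The step index is part of the state, so $S=|\cS|\ge H$ counts step--state pairs. Action $a$ leads from $s$ to the state $s\cdot a$. After step $H$ the process enters a terminal state, where all value functions are zero. A value function written without an argument is evaluated at $\sinit$.

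\begin{definition}[Perturbation~\cite{liu22}]
A perturbation of level $\eta$ is a kernel $\xi(\cdot\mid s,a)\in\Delta(\cA)$ with $\xi(a\mid s,a)\ge1-\eta$ for all $s,a$. When the agent chooses $a$ in $s$, a \emph{shadow action} $a'\sim\xi(\cdot\mid s,a)$ is drawn and the next state is $s\cdot a'$. The reward is the mean of $\Rsim(s,a')$.
\end{definition}

Fix $\eta\in(0,1/2)$, and let $D_i=\{p\in\Delta(\cA):p_i\ge\eta\}$. These are the shadow-action laws that an agent can produce when the perturbation forces action $i$ with probability $\eta$. The \emph{robust value} satisfies~\cite{liu22}
\begin{equation}\label{eq:robust}
\tilde V(s)=(1-\eta)\max_a\tilde Q(s,a)+\eta\min_a\tilde Q(s,a)
=\min_i\max_{p\in D_i}\ip{p}{\tilde Q(s,\cdot)},
\end{equation}
where $\tilde Q(s,a)=\Rsim(s,a)+\tilde V(s\cdot a)$. Below, $Q^\sharp,Q^\flat,Q^\lambda$ are obtained from $V^\sharp,V^\flat,V^\lambda$ in the same way.

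\subsection{Training environment}

The agent sees neither states nor shadow actions. In state $s$ it sees a fresh observation $x\sim q(\cdot\mid s)$. The emission $q$ is unknown, and different states of the same step have disjoint supports.

\begin{assumption}\label{asm:noise}
Training takes place under an unknown perturbation $\xi^\star$ of known level $\eta_0\le\eta$. Its latent transition kernel is denoted $T^\star$.
\end{assumption}

\begin{assumption}[Realizability~\cite{liu22}]\label{asm:real}
The learner has a finite class $\cF$ of conditional laws $f(a\mid x,x')$. For each $h<H$, some $f_h^\star\in\cF$ satisfies
\[
f^\star_h(a\mid x,x')=\frac{T^\star(s'\mid s,a)}{\sum_{\bar a}T^\star(s'\mid s,\bar a)}
\]
whenever $x$ is emitted by a state $s$ of step $h$ and $x'$ by a successor $s'$ of $s$.
\end{assumption}

The setting of~\cite{liu22} is $\eta_0=\eta$. We write $\gamma=1-2\eta_0$.

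\subsection{The learning setting}

The learner receives $\Msim,\cF,\eta_0,\eta$, runs episodes in the training environment, and outputs a policy $\pi$. This policy may be randomized and may use everything observed in the current episode. Let $V^\pi_\xi$ be its expected total reward under perturbation $\xi$ and the same emission $q$. The value \emph{secured} by $\pi$ is
\[
\Sec(\pi)=\inf\{V^\pi_\xi:\ \xi\text{ has level }\eta\}.
\]
By~\eqref{eq:robust}, always $\Sec(\pi)\le\tilde V$. The learner's goal is to make $\Sec(\pi)$ large.

\section{Main Algorithm}\label{sec:algorithm}

We first define the benchmark, then describe the algorithm, and then state its guarantee. All proofs are in the appendices.

\subsection{Dynamic programming for the rehearsable value}

The shadow-action laws that the agent can produce at $s$ during training form the polytope
\[
P_s=\mathrm{conv}\{\xi^\star(\cdot\mid s,a):a\in\cA\}.
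\]
It meets every $D_i$, because $\xi^\star(i\mid s,i)\ge1-\eta_0>\eta$.

\begin{definition}[Rehearsable value]
$\displaystyle V^\sharp(s)=\min_{i\in\cA}\ \max_{p\in D_i\cap P_s}\ip{p}{Q^\sharp(s,\cdot)}$.
\end{definition}

Thus the adversary names the direction of the slip, and the agent must answer with behavior that it could also have produced in training. The worst case over training environments has a closed form.

\begin{theorem}\label{thm:closed}
Let $G(v)=(1-\eta-\eta_0)\max_a v_a+\eta\,v_{(1)}+\eta_0\,v_{(2)}$ and define $V^\flat(s)=G(Q^\flat(s,\cdot))$. For every simulator and every $\xi^\star$ of level $\eta_0$,
\[
V^\flat\le V^\sharp\le\tilde V .
\]
For every simulator, some $\xi^\star$ of level $\eta_0$ gives $V^\sharp=V^\flat$. If $A=2$ or $\eta_0=0$, the three values coincide.
\end{theorem}

In particular, $V^\sharp$ is at least the value of recursion~\eqref{eq:robust} at level $\eta+\eta_0$.

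\subsection{Learning in the training environment}

Given models $f_1,\dots,f_{H-1}\in\cF$, we \emph{track} an episode as in~\cite{liu22}:
\[
\hat s_1=\sinit,\qquad \hat s_{h+1}=\hat s_h\cdot\alpha_{f_h}(x_h,x_{h+1}),\qquad
\alpha_f(x,x')=\arg\max_a f(a\mid x,x').
\]
Ties are broken by a fixed rule. Algorithm~\ref{alg:main} explores until no behavior in the training environment is likely to meet a poorly sampled state. It then penalizes such states and solves the robust planning problem for the penalized rewards. All past episodes are tracked afresh in every round, so early decoding mistakes do not remain in the counts.

\begin{algorithm}[t]
\caption{\alg$(\Msim,\cF,\eta_0,\eta,\theta,\delta)$, with $\theta,\delta\in(0,1)$}\label{alg:main}
\begin{algorithmic}[1]
\State $\ell\gets\ln(4SA^2|\cF|/\delta)$ and $m\gets96AH^2\ell/\gamma^2$
\Loop
\State For $h<H$, let $f_h\in\cF$ maximize $\sum\ln f(a_h\mid x_h,x_{h+1})$ over past episodes flagged at step $h$
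\State Track all past episodes with $f_1,\dots,f_{H-1}$ to get counts $\hat N(s,a)$ and $\hat N(s,a,s')$
\State $\hat T(s'\mid s,a)\gets\hat N(s,a,s')/\hat N(s,a)$ \Comment{any law on successors if $\hat N(s,a)=0$}
\State $b(s,a)\gets\min\{1,m/\hat N(s,a)\}$
\State $U(s)\gets\min\{1,\max_a[2b(s,a)+\hat TU(s,a)]\}$ backward in time, with maximizer $\psi(s)$
\State \textbf{if} $U(\sinit)\le\theta$ \textbf{then} leave the loop
\State Run an episode, flagging each step independently with probability $1/(2H)$:
\Statex \hspace{3em} act uniformly at random on flagged steps, and play $\psi(\hat s_h)$ on the others
\EndLoop
\State $c(s)\gets\min_a b(s,a)$
\State $Q(s,a)\gets\Rsim(s,a)-Hc(s)+W(s\cdot a)$ and $W(s)\gets(1-\eta)\max_aQ(s,a)+\eta\min_aQ(s,a)$
\State \Return the policy $\pi$ that tracks the episode and plays $\arg\max_aQ(\hat s_h,a)$
\end{algorithmic}
\end{algorithm}

In the algorithm, counts refer to chosen actions, and $Tg(s,a)=\sum_{s'}T(s'\mid s,a)g(s')$. The definition of $V^\sharp$ lets the agent see the adversary's choice, which the output policy cannot do. This costs nothing, because the penalized game has a saddle point. The definition of $V^\sharp$ is used only to bound the value of that game.

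\subsection{Sample complexity of \alg}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asm:noise} and~\ref{asm:real} hold, let $\epsilon,\delta\in(0,1)$, and set $\theta=\epsilon/(2H^2)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} stops after
\[
\tilde O\!\left(\frac{SA^2H^4\ln(|\cF|/\delta)}{\epsilon(1-2\eta_0)^2}\right)
\]
episodes and returns a policy with $\Sec(\pi)\ge V^\sharp-\epsilon$. In particular, if $A=2$ or $\eta_0=0$, then $\Sec(\pi)\ge\tilde V-\epsilon$.
\end{theorem}

Here $\tilde O$ hides logarithmic factors. Apart from calls to the likelihood oracle, the running time is polynomial.

\section{Lower Bounds and the Exact Trade-off}\label{sec:lower}

\textbf{Can an efficient learner secure more than $V^\sharp$?} On a fixed instance, unlimited training eventually visits every reachable state. The question is therefore about growing instances, and we build these from an arbitrary base instance.

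A \emph{door} is a pair of final steps. The first pays nothing and moves from a state $z$ to $(z,t)$, where $t$ is its shadow action, called the \emph{trap}. The second pays $1$ unless its shadow action is $t$. An agent that sees the state earns $1-\eta$ at the door in the worst case.

\begin{definition}[$n$-fold extension]
Let $\Msim$ have horizon $H_0$, and put $\kappa=\eta(1-\eta)/(AH_0)$. An $n$-fold extension of $(\Msim,\xi^\star)$ is a learning problem with the following properties.
\begin{itemize}
\item Its simulator runs $n$ copies of $\Msim$ in succession, with rewards multiplied by $\kappa/n$, and then a door.
\item Its state also holds a register, updated deterministically from the state and the shadow action. The final register value is the state $z$ of the door. There are at most $n^3$ states.
\item The training noise is $\xi^\star$ in each copy, and there is none at the door.
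\item The emission is arbitrary, and $\cF$ is a realizable class with $|\cF|\le2^n$.
\end{itemize}
\end{definition}

The register does not affect rewards. Hence every extension has robust value $1-\eta+\kappa\tilde V$ and rehearsable value $1-\eta+\kappa V^\sharp$. To interpolate between the two, define on the base instance
\begin{gather*}
d_s(p)=\min_{p'\in P_s}\KL(p\,\|\,p'),\qquad
V^\lambda(s)=\min_i\max_{p\in D_i}\bigl[\ip{p}{Q^\lambda(s,\cdot)}-\lambda d_s(p)\bigr],\\
J(\tau)=\inf_{\lambda\ge0}\,[V^\lambda+\lambda\tau].
\end{gather*}
The divergence $d_s$ is finite, since $P_s$ contains a law of full support.

\begin{theorem}\label{thm:exact}
Fix any $\Msim$ and any $\xi^\star$ of level $\eta_0$. Let $v_n(\tau)$ be the supremum, over learners using at most $e^{\tau n}$ episodes, of the infimum of $\E[\Sec(\pi)]$ over $n$-fold extensions. For every $\tau>0$,
\[
\lim_{n\to\infty}v_n(\tau)=1-\eta+\kappa J(\tau),
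\qquad\text{and}\qquad
\lim_{\tau\downarrow0}J(\tau)=V^\sharp .
\]
Algorithm~\ref{alg:main} attains the limit. No learner exceeds it, even if $\xi^\star$ is known and $|\cF|\le A$.
\end{theorem}

Consequently, for every base instance, beating the rehearsable value of the extensions by any constant requires exponentially many episodes. By Theorem~\ref{thm:closed}, the same holds for $V^\flat$ in the worst case over training noise.

\textbf{What does the trade-off look like?} Take $H_0=1$ and $A\ge3$. Let action $1$ pay $1$ and all other actions pay $0$. Let training force action $3$ with probability $\eta_0$. Then $P_s=\{p:p_3\ge\eta_0\}$, and outside $P_s$ the divergence $d_s(p)$ is the binary relative entropy $\mathrm{kl}(p_3\|\eta_0)$. The adversary forces action $2$, and Lagrange duality gives
\[
J(\tau)=1-\eta-\min\{y\in[0,\eta_0]:\mathrm{kl}(y\|\eta_0)\le\tau\}.
\]
The curve starts at $V^\sharp=1-\eta-\eta_0$, so the noise levels add. It reaches $\tilde V=1-\eta$ only when the budget is $(1-\eta_0)^{-n}$.

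\textbf{Is the dependence on $S$ necessary?} With three actions it is, even when $V^\sharp=\tilde V$.

\begin{theorem}\label{thm:states}
For every $k\ge1$ there is a simulator with $A=3$, $H=\lceil4k/\eta\rceil+2$ and $S\le(H+2)2^{k+1}$, and a class with $|\cF|\le3\cdot2^k$, with the following property. For every learner that uses at most $2^{k-1}$ episodes of noiseless training, there is an emission for which $\cF$ is realizable and $\E[\Sec(\pi)]\le V^\sharp-\eta/24$.
\end{theorem}

For fixed $\eta$, this gives a lower bound of order $S/\log S$ at constant accuracy. \texttt{TASID} uses only $\mathrm{poly}(k)$ episodes on these instances. Its output therefore does not in general inherit the robustness of the policy that it imitates.

\section{Conclusion and Future Work}

The value that survives a change of perturbation after polynomial training is the rehearsable value. It equals the robust value when there are two actions or no training noise. In the worst case the training noise acts as a second adversary, which takes the second worst action.

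We have not optimized the powers of $H$ and $A$ in Theorem~\ref{thm:upper}, and Theorem~\ref{thm:states} leaves the optimal dependence on $S$ open for two actions. It would also be useful to know how a learner should choose among several available training environments.

\appendix
\bigskip
The appendices are organized as follows.
\begin{itemize}
\item Appendix~\ref{app:closed} proves Theorem~\ref{thm:closed}.
\item Appendix~\ref{app:alg} analyzes Algorithm~\ref{alg:main} and proves Theorem~\ref{thm:upper}.
\item Appendix~\ref{app:lower} proves Theorems~\ref{thm:exact} and~\ref{thm:states}.
\end{itemize}
We use \emph{Ville's inequality}: a nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. We also use \emph{Sion's minimax theorem}: for a continuous convex--concave function on a product of convex sets, one of them compact, the infimum and supremum commute.

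\section{Proof of the Closed Form}\label{app:closed}

Fix $s$, $i$ and $v\in\mathbb{R}^{\cA}$, and let $k$ maximize $v_k$. We find $p\in D_i\cap P_s$ with $\ip pv\ge G(v)$.

If $\xi^\star(i\mid s,k)\ge\eta$, take $p=\xi^\star(\cdot\mid s,k)$. Then
\[
\ip pv\ge(1-\eta_0)v_k+\eta_0v_{(1)}\ge(1-\eta)v_k+\eta v_{(1)}\ge G(v).
\]
Otherwise $i\ne k$, and some mixture $p$ of $\xi^\star(\cdot\mid s,k)$ and $\xi^\star(\cdot\mid s,i)$ has $p_i=\eta$ exactly. It puts mass at most $\eta_0$ outside $\{i,k\}$, so
\[
\ip pv\ge(1-\eta-\eta_0)v_k+\eta v_i+\eta_0\min_{j\ne i}v_j\ge G(v).
\]
The last step is an equality if $i$ minimizes $v$. If not, then $v_i\ge v_{(2)}$ and $\min_{j\ne i}v_j=v_{(1)}$, and it follows from $\eta\ge\eta_0$.

Since $G$ is monotone, backward induction gives $V^\sharp\ge V^\flat$. Comparison with~\eqref{eq:robust} gives $V^\sharp\le\tilde V$.

For tightness, let $i\ne j$ index the smallest and second smallest entries of $Q^\flat(s,\cdot)$, and let $\xi^\star$ force $j$ at $s$ with probability $\eta_0$. Then $D_i\cap P_s=\{p:p_i\ge\eta,\ p_j\ge\eta_0\}$. The maximum of $\ip p{Q^\flat(s,\cdot)}$ on this set is $V^\flat(s)$, so induction gives $V^\sharp\le V^\flat$. Finally, if $A=2$ or $\eta_0=0$, then $G$ is the backup in~\eqref{eq:robust}. \qed

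\section{Proofs for Algorithm~\ref{alg:main}}\label{app:alg}

We bound the decoding errors, then the errors in the counts, then the number of episodes, and finally the secured value. Ville's inequality is applied at most $2H|\cF|+2SA^2+1\le4SA^2|\cF|$ times. With probability at least $1-\delta$ none of these applications fails. We call this the \emph{good event}.

\subsection{Accuracy of tracking}

Say that $f$ \emph{errs} at step $h$ if $s_h\cdot\alpha_f(x_h,x_{h+1})\ne s_{h+1}$. An episode is tracked correctly if no $f_h$ errs at its step. For a successor $s'$ of $s$, put
\[
e_f(s,s')=\Pr_{x\sim q(\cdot\mid s),\,x'\sim q(\cdot\mid s')}[s\cdot\alpha_f(x,x')\ne s'],\qquad e_f(s)=\sum_{s'}e_f(s,s').
\]
Set $e_f=0$ at step $H$. Bounding the probability of each successor, given $x_h$, by $1$ shows that under any behavior and any perturbation
\begin{equation}\label{eq:err}
\Pr[f\text{ errs at step }h\mid s_h,\text{ everything before }x_h]\le\min\{1,e_f(s_h)\}.
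\end{equation}

\begin{lemma}\label{lem:decode}
Let $m_0=m/(6H)=16AH\ell/\gamma^2$, and let $s_h^j$ be the true state at step $h$ of episode $j$. On the good event, in every round, $\sum_je_{f_h}(s^j_h)\le m_0$ for each $h<H$, and at most $m/3$ past episodes are tracked incorrectly.
\end{lemma}

\begin{proof}
Fix $h$ and $f$. Let $Y_j=\sqrt{f(a_h\mid x_h,x_{h+1})/f_h^\star(a_h\mid x_h,x_{h+1})}$ if step $h$ of episode $j$ is flagged, and $Y_j=1$ otherwise. Condition on $s_h=s$, on the past, and on a flag. Write $C=\sum_aT^\star(s'\mid s,a)$. The successor $s'$ has probability $C/A$, and given $x_h,x_{h+1}$ the action has law $f^\star=f_h^\star(\cdot\mid x_h,x_{h+1})$. So the conditional mean of $Y_j$ is at most
\[
\sum_a\sqrt{f(a)f^\star(a)}=1-\frac12\sum_a\bigl(\sqrt{f(a)}-\sqrt{f^\star(a)}\bigr)^2.
\]
Suppose that $f$ errs by predicting $a_2$, and choose $a_1$ with $s\cdot a_1=s'$. Then $f(a_2)\ge f(a_1)$, while $f^\star(a_1)\ge(1-\eta_0)/C$ and $f^\star(a_2)\le\eta_0/C$. Therefore
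\[
\bigl(\sqrt{f^\star(a_1)}-\sqrt{f(a_1)}\bigr)+\bigl(\sqrt{f(a_2)}-\sqrt{f^\star(a_2)}\bigr)
\ge\frac{\sqrt{1-\eta_0}-\sqrt{\eta_0}}{\sqrt C}\ge\frac{\gamma}{\sqrt{2C}},
\]
and the sum of squares is at least $\gamma^2/(4C)$. When we average over the flag, the successor and the observations, $C$ cancels:
\[
\E[Y_j\mid s_h^j=s,\text{ past}]\le1-\frac{\gamma^2e_f(s)}{16AH}.
\]
Hence $\prod_jY_j\exp\bigl(\gamma^2e_f(s_h^j)/(16AH)\bigr)$ is a supermartingale. Apply Ville's inequality for every $h$ and $f$. The likelihood maximizer has $\prod_jY_j\ge1$, which gives the first claim.

Let $I_j$ indicate that $f$ errs at step $h$ of episode $j$. By~\eqref{eq:err}, $\prod_j2^{I_j}\exp(-e_f(s_h^j))$ is a supermartingale. Applying Ville's inequality for every $h$ and $f$ again, we find that $f_h$ errs in at most $(m_0+\ell)/\ln2\le2m_0$ past episodes. Sum over $h$.
\end{proof}

\subsection{Accuracy of the counts}

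Let $N(s,a)$ and $N(s,a,s')$ be the counts based on the true states.

\begin{lemma}\label{lem:counts}
On the good event, in every round, for every state $s$ of step $h$, every $a$ and every $[0,1]$-valued $g$:
\begin{enumerate}
\item[(a)] $|\hat Tg(s,a)-T^\star g(s,a)|\le T^\star g(s,a)/(2H)+b(s,a)$;
\item[(b)] $\min\{1,e_{f_h}(s)\}\le b(s,a)$ if $h<H$;
\item[(c)] $b(s,a)\le3m/(N(s,a)+m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $N=N(s,a)$ and $\hat N=\hat N(s,a)$. A Bernoulli variable $I$ of mean $p$ satisfies $\E e^{t(I-p)}\le e^{pt^2}$ for $|t|\le1$. Ville's inequality with $t=\pm1/(2H)$ gives, for each of the at most $A$ successors $s'$,
\[
|N(s,a,s')-NT^\star(s'\mid s,a)|\le NT^\star(s'\mid s,a)/(2H)+2H\ell .
\]
By Lemma~\ref{lem:decode}, replacing true counts by tracked counts changes each of $N$ and $\sum_{s'}N(s,a,s')g(s')$ by at most $m/3$. Thus
\[
\hat N\,|\hat Tg-T^\star g|\le\frac{\hat N\,T^\star g}{2H}+\frac m{6H}+2AH\ell+\frac{2m}3\le\frac{\hat N\,T^\star g}{2H}+m.
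\]
This proves (a) when $b<1$. Both (a) and (b) are trivial when $b=1$. If $b<1$, then $\hat N>m$, so $N\ge2\hat N/3$, and Lemma~\ref{lem:decode} gives $e_{f_h}(s)\le m_0/N\le m/\hat N$. This proves (b). Part (c) is trivial for $N\le2m$. Otherwise it follows from $\hat N\ge N-m/3\ge(N+m)/3$.
\end{proof}

\subsection{Analysis of the sample complexity}

\begin{lemma}\label{lem:stop}
On the good event, if the algorithm runs a $k$-th episode, then $k\le126\,mSA(1+\ln k)/\theta$.
\end{lemma}

\begin{proof}
Fix a round in which Lemma~\ref{lem:counts} holds and $U(\sinit)>\theta$. Let $\E_0$ denote expectation over the next episode given that it has no flags, an event of probability at least $1/2$. Write $b_h=b(s_h,a_h)$, and let $B_h$ be the event that no error occurs at steps $1,\dots,h-1$. On $B_h$ we have $a_h=\psi(s_h)$, so part (a) gives
\[
U(s_h)\le3b_h+\bigl(1+\tfrac1{2H}\bigr)T^\star U(s_h,a_h).
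\]
By~\eqref{eq:err} and part (b), an error at step $h$ has probability at most $\E_0b_h$. Hence
\[
\E_0[U(s_h)\mathbf 1_{B_h}]\le3\E_0b_h+\bigl(1+\tfrac1{2H}\bigr)\bigl(\E_0[U(s_{h+1})\mathbf 1_{B_{h+1}}]+\E_0b_h\bigr).
\]
Iterating and then removing the conditioning, $\theta<4\sqrt e\,\E_0\sum_hb_h\le14\,\E\sum_hb_h$.

For episode $j$ let $X_j=\sum_hm/(N(s_h,a_h)+m)\in[0,H]$, with counts taken before the episode. By part (c), $\E[X_j\mid\text{past}]\ge\theta/42$ on the good event. Each pair $(s,a)$ occurs at most once per episode, so $\sum_{j\le k}X_j\le mSA(1+\ln k)$. Since $\E e^{-X/H}\le e^{-\E X/(2H)}$ for $X\in[0,H]$, a final application of Ville's inequality gives
\[
k\theta/42\le2\sum_{j\le k}X_j+2H\ell\le3mSA(1+\ln k).\qedhere
\]
\end{proof}

\subsection{The secured value}

A word $(a'_1,\dots,a'_H)$ of shadow actions determines the states $s_h$ and the total reward $R=\sum_h\Rsim(s_h,a'_h)$. A law on words \emph{follows} a family of sets $(K_s)$ if, after every prefix of positive probability, the conditional law of the next letter lies in $K_s$, where $s$ is the state reached by the prefix. Let $i(s)$ minimize the algorithm's final $Q(s,\cdot)$.

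\begin{lemma}\label{lem:master}
On the good event, for every $\mu$ following $(D_{i(s)})$, every $\nu$ following $(P_s)$ and every $\Lambda\ge0$,
\[
\Sec(\pi)\ge\E_\mu R-H^2\,\mu\{w:\mu(w)>e^\Lambda\nu(w)\}-2H^2e^\Lambda\theta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $\Sec(\pi)\ge W(\sinit)$.} Fix a perturbation $\xi$ of level $\eta$, and consider the ideal agent that plays $\arg\max_aQ(s_h,a)$ at the true state. Its shadow action satisfies $\E[Q(s_h,a_h')\mid s_h]\ge W(s_h)$. Summing over $h$ gives $\E[R-H\sum_hc(s_h)]\ge W(\sinit)$. Couple $\pi$ with the ideal agent so that they agree until an error occurs. By~\eqref{eq:err} and Lemma~\ref{lem:counts}(b), an error occurs in the ideal episode with probability at most $\E\sum_hc(s_h)$. It costs at most $H$, so $V^\pi_\xi\ge W(\sinit)$.

\emph{Step 2: a lower bound on $W$.} Every $p\in D_{i(s)}$ satisfies $\ip p{Q(s,\cdot)}\le W(s)$. Put $Y_h=\min\{1,\sum_{h'\ge h}c(s_{h'})\}$. Since $c\le1$, we have $\sum_hc(s_h)\le HY_1$, and so
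\[
W(\sinit)\ge\E_\mu\Bigl[R-H\sum_hc(s_h)\Bigr]\ge\E_\mu R-H^2\E_\mu Y_1 .
\]

\emph{Step 3: $\E_\nu Y_1\le2\theta$.} Let $\beta=(1-\frac1{2H})^{-1}$. We show by backward induction that $\E_\nu[Y_h\mid\text{prefix}]\le\beta^{H-h}U(s_h)$. This is clear if $h=H$ or $U(s_h)=1$. Otherwise let $a$ maximize $T^\star U(s_h,a)$. The next letter is drawn from a mixture of the laws $\xi^\star(\cdot\mid s_h,\bar a)$. Evaluating all terms at $(s_h,a)$ and using Lemma~\ref{lem:counts}(a),
\[
\E_\nu[Y_h\mid\text{prefix}]\le b+\beta^{H-h-1}T^\star U\le b+\beta^{H-h}(\hat TU+b)\le\beta^{H-h}U(s_h).
\]
Now use $\beta^H\le2$ and $U(\sinit)\le\theta$.

The lemma follows because $\E_\mu Y_1\le\mu\{\mu>e^\Lambda\nu\}+e^\Lambda\E_\nu Y_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At each state $s$, draw the next letter from a maximizer of $\ip p{Q^\sharp(s,\cdot)}$ over $D_{i(s)}\cap P_s$. The resulting law $\mu$ follows both families and has $\E_\mu R\ge V^\sharp$. Lemma~\ref{lem:master} with $\nu=\mu$ and $\Lambda=0$ gives $\Sec(\pi)\ge V^\sharp-\epsilon$. Lemma~\ref{lem:stop} bounds the number of episodes, and Theorem~\ref{thm:closed} gives the last claim.
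\end{proof}

\section{Proofs for the Trade-off and the Lower Bounds}\label{app:lower}

\subsection{The endpoint of the curve}

Since $d_s$ vanishes on $P_s$, induction gives $V^\lambda\ge V^\sharp\ge0$. Suppose that $Q^\lambda(s,\cdot)\to Q^\sharp(s,\cdot)$ as $\lambda\to\infty$. For each $i$, a maximizing $p\in D_i$ has $d_s(p)\le H_0/\lambda$. By Pinsker's inequality its limit points lie in $D_i\cap P_s$, and so $V^\lambda(s)\to V^\sharp(s)$. By induction this holds at $\sinit$. From $V^\sharp\le J(\tau)\le V^\lambda+\lambda\tau$ we get $J(\tau)\to V^\sharp$ as $\tau\downarrow0$. Also, $J$ is finite and concave, hence continuous on $(0,\infty)$.

\subsection{Achievability in Theorem~\ref{thm:exact}}

Fix $\tau'\in(0,\tau)$ and $\zeta\in(0,1/2)$ with $\tau'+4\zeta<\tau$. On an extension, where $H=nH_0+2$, run Algorithm~\ref{alg:main} with
\[
\Lambda=n(\tau'+4\zeta)+2\ln A,\qquad\theta=e^{-\Lambda}/(nH^2),\qquad\delta=1/n,
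\]
and abort it if the budget runs out. On the good event it uses $\mathrm{poly}(n)e^\Lambda$ episodes, which is within the budget for large $n$. We construct $\mu$ and $\nu$ for Lemma~\ref{lem:master} one copy at a time.

Fix the prefix before copy $k$. Consider the pairs $(\mu_k,\nu_k)$ of laws on $\cA^{H_0}$ that, started from this prefix, follow $(D_{i(s)})$ and $(P_s)$ respectively. These conditions are linear constraints on the probabilities of words, so the pairs form a compact convex set. It contains a pair with $\mu_k=\nu_k$, because $D_i\cap P_s\ne\emptyset$.

Let $R_k$ be the unscaled reward of the copy. Given $\lambda\ge0$, choose at each state the $p\in D_{i(s)}$ that maximizes $\ip p{Q^\lambda}-\lambda d_s(p)$, and the $p'\in P_s$ that attains $d_s(p)$. Here $Q^\lambda$ is evaluated at the underlying base state. By the chain rule, the resulting pair satisfies
\[
\E_{\mu_k}R_k-\lambda\KL(\mu_k\|\nu_k)\ge V^\lambda .
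\]
Relative entropy is jointly convex and lower semicontinuous, and the constraint $\KL\le\tau'$ is strictly feasible. Lagrange duality therefore yields a pair with
\[
\KL(\mu_k\|\nu_k)\le\tau',\qquad\E_{\mu_k}R_k\ge J(\tau').
\]

Replace $\nu_k$ by $(1-\zeta)\nu_k+\zeta\nu_{\rm u}$, where $\nu_{\rm u}$ is the training law under uniformly random actions. It still follows $(P_s)$. Now $\nu_k\ge\zeta(2A)^{-H_0}$ everywhere, and $\KL(\mu_k\|\nu_k)\le\tau'+2\zeta$. Put $X_k=\max\{\ln(\mu_k/\nu_k),\ln\zeta\}$. It is bounded independently of $n$, and
\[
\E_{\mu_k}X_k\le\tau'+2\zeta+\sum_{w:\,0<\mu_k(w)<\zeta\nu_k(w)}\mu_k(w)\ln\frac{\zeta\nu_k(w)}{\mu_k(w)}\le\tau'+3\zeta .
\]

At the door let $\nu$ be uniform, which is allowed because there $P_s=\Delta(\cA)$. At each door step let $\mu$ put mass $\eta$ on $i(s)$ and mass $1-\eta$ on some action, chosen at the last step to differ from the trap. The door then pays at least $1-\eta$ in expectation and adds at most $2\ln A$ to $\ln(\mu/\nu)$.

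The Azuma--Hoeffding inequality for $\sum_kX_k$ gives $\mu\{\mu>e^\Lambda\nu\}\le e^{-\Omega(n)}$. By Lemma~\ref{lem:master},
\[
\E[\Sec(\pi)]\ge1-\eta+\kappa J(\tau')-o(1),
\]
uniformly over extensions. Let $\tau'\uparrow\tau$. \qed

\subsection{An unfamiliar door}

Identify $\cA$ with $\mathbb Z_A$. Given a set $\cZ$ of register values and $\sigma\in\mathbb Z_A$, define the emission $q_{\cZ,\sigma}$ as follows. Every state emits its own name, except that a last-step state $(z,t)$ with $z\in\cZ$ emits $(z,t+\sigma)$. Names include the step, so a single function realizes Assumption~\ref{asm:real} at all steps for this emission.

Call a perturbation \emph{hostile at the door} if, with probability $\eta$ at each door step, it forces a uniformly random action at the first step and the trap at the second.

\begin{lemma}\label{lem:door}
Fix a policy and a perturbation that is hostile at the door. The law of the episode before the last observation does not depend on $\sigma$. For uniform $\sigma$, the expected reward at the door is at most
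\[
(1-\eta)\Bigl(1-\frac\eta A\Pr[z\in\cZ]\Bigr).
\]
\end{lemma}

\begin{proof}
Only the last observation depends on $\sigma$. Given everything that the agent has seen and done before it, each value of $t$ has probability at least $\eta/A$. If $z\in\cZ$, then $t+\sigma$ is independent of $t$ and of that history. So the agent chooses the trap with probability at least $\eta/A$. Choosing the trap pays $0$, and any other choice pays $1-\eta$.
\end{proof}

\subsection{The converse in Theorem~\ref{thm:exact}}

Fix $\lambda\ge0$ and $\zeta>0$. We build a register that stays small in training, but must become large if the agent earns much after deployment.

\emph{The register.} For a base state $s$ define the convex set
\[
\mathcal U_s=\Bigl\{u\in\mathbb R^\cA:\max_{p'\in P_s}\ip{p'}{e^u}\le1\Bigr\}.
\]
Recall that $\KL(p\|p')=\sup_u[\ip pu-\ln\ip{p'}{e^u}]$. Exchange the supremum with the minimum over $p'\in P_s$ by Sion's theorem, and shift $u$ by a constant. This gives $d_s(p)=\sup_{u\in\mathcal U_s}\ip pu$. Let $j(s)$ be an action attaining the minimum in the definition of $V^\lambda(s)$. A second application of Sion's theorem gives
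\[
V^\lambda(s)=\inf_{u\in\mathcal U_s}\max_{p\in D_{j(s)}}\ip p{Q^\lambda(s,\cdot)-\lambda u}.
\]
Decreasing the entries of $u$ keeps it in $\mathcal U_s$. So there is a vector $u_s\in\mathcal U_s$ with rational entries such that
\begin{equation}\label{eq:dual}
\ip p{Q^\lambda(s,\cdot)-\lambda u_s}\le V^\lambda(s)+\zeta\qquad\text{for all }p\in D_{j(s)}.
\end{equation}
Let the register be the running sum of $u_{s_h}(a'_h)$ over the copies, where $s_h$ now denotes the base state. It takes $O(n)$ values, so there are $O(n^2)$ states. Put $\cZ=\{z:z\ge(\tau+\zeta)n\}$, and let $\cF$ consist of the inverse dynamics for the $A$ emissions $q_{\cZ,\sigma}$. For large $n$ these problems are $n$-fold extensions.

\emph{Training.} Since $u_s\in\mathcal U_s$, the final register satisfies $\E e^z\le1$ under any behavior. So $e^{\tau n}$ episodes reach $\cZ$ with probability at most $e^{-\zeta n}$. Couple the runs for all $\sigma$, and let $\pi_0$ be the output for $\sigma=0$. Outside this event, all runs output $\pi_0$.

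\emph{Deployment.} Force $j(s)$ with probability $\eta$ in the copies, and be hostile at the door. Fix any policy, and let $R$ be its unscaled reward in the copies. The variables
\[
Q^\lambda(s_h,a'_h)-\lambda u_{s_h}(a'_h)-V^\lambda(s_h)
\]
are bounded independently of $n$ and have conditional mean at most $\zeta$, by~\eqref{eq:dual}. Their sum over the copies is $R-\lambda z-nV^\lambda$. Hence
\[
R\le nV^\lambda+\lambda z+nH_0\zeta+M,
\]
where $M$ is a sum of bounded martingale differences, so that $\E|M|=O(\sqrt n)$. Put $B=V^\lambda+\lambda\tau+(\lambda+H_0)\zeta\ge0$. If $z\notin\cZ$, then $R/n\le B+|M|/n$. If $z\in\cZ$, we use $R/n\le H_0$. The expected scaled reward of the copies is therefore at most
\[
\kappa B+O(n^{-1/2})+\kappa H_0\Pr[z\in\cZ].
\]
Since $\kappa H_0=\eta(1-\eta)/A$, the last term is cancelled by the loss in Lemma~\ref{lem:door}. Averaged over $\sigma$, every fixed policy thus secures at most $1-\eta+\kappa B+O(n^{-1/2})$.

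Apply this to $\pi_0$. All values are at most $2$, so
\[
v_n(\tau)\le1-\eta+\kappa B+O(n^{-1/2})+2e^{-\zeta n}.
\]
Let $n\to\infty$, then let $\zeta\downarrow0$, and take the infimum over $\lambda$. This completes the proof of Theorem~\ref{thm:exact}. \qed

\subsection{Proof of Theorem~\ref{thm:states}}

Let $\cA=\{0,1,2\}$ and $L=\lceil4k/\eta\rceil$. In each of the first $L$ steps, shadow action $0$ pays $1$ and the others pay $0$. A register stores the first $k$ nonzero shadow actions, and so has fewer than $2^{k+1}$ values. A door follows. Training is noiseless, so $V^\sharp=\tilde V=(1-\eta)(L+1)$. Let $\cF$ contain the inverse dynamics for the emissions $q_{\{y\},\sigma}$, with $y\in\{1,2\}^k$ and $\sigma\in\mathbb Z_3$.

Fix $y$. Consider the perturbation that, with probability $\eta$, forces $y_{r+1}$ when the register has length $r<k$, and forces action $1$ when it is full. Let it be hostile at the door. The number of forced steps among the first $L$ is binomial with mean at least $4k$. By Chebyshev's inequality it is at least $k$ with probability at least $1/2$.

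Fix a policy, and let $D$ count the nonzero actions that it chooses in the first $L$ steps. These steps pay $(1-\eta)(L-\E D)$ in expectation. If $D=0$ and at least $k$ steps are forced, then $z=y$. Hence $\Pr[z=y]\ge1/2-\E D$. By Lemma~\ref{lem:door}, the average over $\sigma$ of $\tilde V-\Sec(\pi)$ is at least
\[
(1-\eta)\Bigl(\E D+\frac\eta3\bigl(\tfrac12-\E D\bigr)\Bigr)\ge\frac{(1-\eta)\eta}6\ge\frac\eta{12}.
\]

Now run the learner with the identity emission. Each episode reaches the door with one register value, so at least half of the words $y$ never occur there. For each such $y$, the coupled runs with emissions $q_{\{y\},\sigma}$ return the same policy for all $\sigma$. For the other words we use $\tilde V-\Sec(\pi)\ge0$. The expected deficit, averaged over $y$ and $\sigma$, is therefore at least $\eta/24$, and some pair $(y,\sigma)$ attains this bound. \qed

\end{document}
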